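# Efficient Estimation of Constrained Euclidean Parameters by Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Euclidean parameter of a (semi)parametric model can be estimated efficiently, and that it is known to lie on a smooth surface. Klaassen and Susyanto (2015) proved that efficient estimation is then possible in the constrained model too. We give a shorter proof. The given estimator is recomputed on blocks of the sample, and the point of the surface that lies deepest in the rescaled cloud of block estimates is shown to be efficient. No preliminary estimator, no estimator of the information matrix, and no updating step are needed. The argument rests on the weak law for binomial proportions and on Pythagoras' theorem, and it requires only continuity of the inverse of the parametrization.

## 1. Introduction

Our observations $X_1,\dots,X_n$ are independent, with a common law from the model
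$$\mathcal P=\{P_{\theta,G}:\theta\in\Theta,\ G\in\mathcal G\}.\tag{1.1}$$
Here $\Theta\subset\mathbb R^k$ is open and $G$ is a nuisance parameter of finite or infinite dimension. An efficient estimator $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$ of $\theta$ is available.

Let $N\subset\mathbb R^d$ be open, $d<k$, and let $f:N\to\Theta$ be a known, continuously differentiable map whose $k\times d$ Jacobian $\dot f$ has rank $d$ everywhere. The constraint $\theta=f(\nu)$ defines the submodel
$$\mathcal Q=\{P_{f(\nu),G}:\nu\in N,\ G\in\mathcal G\}.\tag{1.2}$$
The main result of Klaassen and Susyanto (2015), henceforth KS, is their Theorem 3.1. It says that $\nu$ can be estimated efficiently within $\mathcal Q$, under a condition on the inverse of $f$.

Let $\theta_0=f(\nu_0)$ be the true value, let $I$ be the efficient information matrix for $\theta$ at the true law, and write $F=\dot f(\nu_0)$. The task is to find an estimator with
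$$\sqrt n(\hat\nu_n-\nu_0)=K\sqrt n(\hat\theta_n-\theta_0)+o_p(1),\qquad K=(F^TIF)^{-1}F^TI.\tag{1.3}$$
Geometrically, $\hat\theta_n$ has to be projected on the surface $f(N)$ in the norm $\|x\|=(x^TIx)^{1/2}$. The difficulty is that this norm is unknown. It must be learned from $\hat\theta_n$, which need not have any moments.

KS overcome this with three constructions. They obtain a preliminary estimator of $\nu$ by Euclidean projection. They estimate $I$ from an empirical characteristic function of block estimates, by taking logarithms, polarizing, inverting, and restoring positive definiteness. Finally, they combine these two estimators in an updating step.

We replace the three constructions by one. Under the $N(0,I^{-1})$ distribution, the smallest probability of a halfspace containing $x$, called the *depth* of $x$, equals $\Phi(-\|x\|)$, where $\Phi$ is the standard normal distribution function. So the nearest point in the unknown norm is the deepest point. But depth is defined without reference to any norm, and it can be estimated by counting.

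Section 2 identifies the score functions in $\mathcal Q$, and Section 3 states the theorem. These two sections follow KS. The new argument is in Section 4. Section 5 contains two examples, which are not needed for the proof.

Our ingredients are classical. Halfspace depth is due to Tukey (1975); see Donoho and Gasko (1992) for its basic theory and Example 2 of Nagy, Schütt and Werner (2018) for the normal case. The use of blocks in the present problem is taken from KS, and goes back to subsampling as in Carlstein (1986) and Politis and Romano (1994). Our argument for uniformity over halfspaces is of the type used by Rao (1962). Projection with a consistently estimated weight matrix is the minimum distance method of, e.g., Ferguson (1958), and our last step is the Pythagorean argument for approximate minimizers found in Pakes and Pollard (1989, Theorem 3.3). What we need from these works is proved below.

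Depth among bootstrap estimates has been used for tests by Liu and Singh (1997) and for confidence regions by Yeh and Singh (1997). Closest to our construction are Liu, Liu and Xie (2020), who also derive point estimates from it and combine studies that share a parameter. We are not aware of an earlier use of depth to obtain (1.3).

## 2. Score Functions under the Constraint

We use the terminology of Bickel, Klaassen, Ritov and Wellner (1993), henceforth BKRW. Consider densities $p_t$ with respect to a measure $\mu$, with $t$ ranging over an open Euclidean set. They form a *regular parametric model* if $t\mapsto\sqrt{p_t}$ is continuously Fréchet differentiable into $L_2(\mu)$, with derivative $h\mapsto\frac12h^T\dot\ell_t\sqrt{p_t}$, and if the information matrix $E_t\dot\ell_t\dot\ell_t^T$ is nonsingular. The *score function* $\dot\ell_t$ has mean zero. The model $\mathcal P$ is *regular semiparametric* if fixing any $G$ gives a regular parametric model.

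Fix $P_0=P_{\theta_0,G_0}$ with $\theta_0=f(\nu_0)$. For $\psi:\Theta\to\mathcal G$ with $\psi(\theta_0)=G_0$, put
$$\mathcal P_\psi=\{P_{\theta,\psi(\theta)}:\theta\in\Theta\},\qquad \mathcal Q_\psi=\{P_{f(\nu),\psi(f(\nu))}:\nu\in N\}.$$
The root density of $\mathcal Q_\psi$ is that of $\mathcal P_\psi$ composed with $f$. Composition with $f$ preserves continuous differentiability and, by the chain rule, multiplies the score function by $\dot f^T$. The information matrix stays nonsingular because $\dot f$ has rank $d$. This gives the following observation of KS.

**Proposition 2.1.** *If $\mathcal P_\psi$ is a regular parametric model with score function $\dot\ell_\psi$ at $\theta_0$, then $\mathcal Q_\psi$ is a regular parametric model with score function $F^T\dot\ell_\psi$ at $\nu_0$.*

## 3. Information Bound and Main Result

Let $\{P_{\theta(t),G(t)}\}$ be a regular parametric submodel with $(\theta(t_0),G(t_0))=(\theta_0,G_0)$. The laws corresponding to a sequence $t_n=t_0+O(n^{-1/2})$ are called *local alternatives*. Their $n$-fold products are contiguous to $P_0^n$ (BKRW, Section 2.1). An estimator $\hat\theta_n$ is *regular along this submodel* if $\sqrt n(\hat\theta_n-\theta(t_n))$ has the same limit law under all its local alternatives. It is *regular* at $P_0$ if this holds along every such submodel.

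Suppose that the score functions $\dot\ell_{\psi_j}$ of regular parametric submodels $\mathcal P_{\psi_j}$ converge in $L_2^k(P_0)$ to a function $\dot\ell$, and that $I=E_0\dot\ell\dot\ell^T$ is nonsingular. As in KS, the sequence $(\mathcal P_{\psi_j})$ is called *least favorable*, and a regular estimator $\hat\theta_n$ is called *efficient* at $P_0$, if
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\dot\ell(X_i)+o_p(1)\tag{3.1}$$
holds under $P_0$. The central limit theorem then gives the convergence in distribution
$$W_n:=\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,I^{-1}).\tag{3.2}$$

These names are justified by the Hájek–Le Cam convolution theorem (BKRW, Section 2.3). It states that the limit law of any estimator that is regular along $\mathcal P_{\psi_j}$ has $N(0,I_j^{-1})$ as a convolution factor, where $I_j=E_0\dot\ell_{\psi_j}\dot\ell_{\psi_j}^T$. Since $I_j\to I$, Lévy's continuity theorem, applied to the other factor, shows that $N(0,I^{-1})$ is a convolution factor as well.

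The same definitions apply to estimation of $\nu$ within $\mathcal Q$. By Proposition 2.1 the submodels $\mathcal Q_{\psi_j}$ are regular, and their score functions converge in $L_2^d(P_0)$ to $F^T\dot\ell$. Hence $(F^TIF)^{-1}$ is an information bound for $\nu$. The theorem says that it is attained.

**Theorem 3.1.** *Let $\mathcal P$ be a regular semiparametric model, let $f$ and $\mathcal Q$ be as in Section 1, and let $P_0=P_{\theta_0,G_0}$ with $\theta_0=f(\nu_0)$. Assume that $f$ has an inverse on $f(N)$ that is continuous at $\theta_0$. Assume also that $(\mathcal P_{\psi_j})$ is least favorable and $\hat\theta_n$ is efficient at $P_0$ within $\mathcal P$.*

*Then $(\mathcal Q_{\psi_j})$ is a least favorable sequence of regular parametric submodels of $\mathcal Q$, and the estimator $\hat\nu_n$ defined in (4.3) below is efficient at $P_0$ within $\mathcal Q$. It satisfies*
$$\sqrt n(\hat\nu_n-\nu_0)=\frac1{\sqrt n}\sum_{i=1}^n(F^TIF)^{-1}F^T\dot\ell(X_i)+o_p(1)\tag{3.3}$$
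*and attains the information bound $(F^TIF)^{-1}$.*

This contains Theorem 3.1 of KS. Our (3.1) and (3.3) are their (3.5) and (3.9) with $R_{\mathcal P}=0$ and $R_{\mathcal Q}=0$, and they make the stronger assumption that the inverse of $f$ is differentiable with bounded Jacobian. The definition of $\hat\nu_n$ does not involve $P_0$, so a single estimator is efficient at all points where the assumptions hold.

## 4. The Deepest Point as Efficient Estimator

Let $m=\lfloor\sqrt n\rfloor$ and split the first $m^2$ observations into $m$ blocks of size $m$. Let $\hat\theta_{n,j}$ be the estimator $\hat\theta_m$ computed from block $j$. Shrink these block estimates towards $\hat\theta_n$, so that their spread matches sample size $n$:
$$\theta_j^*=\hat\theta_n+\sqrt{m/n}\,(\hat\theta_{n,j}-\hat\theta_n),\qquad j=1,\dots,m.\tag{4.1}$$
The depth of $\theta\in\mathbb R^k$ in this cloud is
$$D_n(\theta)=\min_{u\ne0}\ \frac1m\,\#\{j:u^T\theta_j^*\ge u^T\theta\},\tag{4.2}$$
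and our estimator is
$$\hat\nu_n=\arg\max_\nu\ D_n(f(\nu)).\tag{4.3}$$
To ensure measurability, we let $u$ and $\nu$ range over the rational points of $\mathbb R^k\setminus\{0\}$ and $N$, and we take the first maximizer in a fixed enumeration. Both extrema are attained, since only the values $0,1/m,\dots,1$ occur.

**Theorem 4.1.** *If (3.2) holds and $f$ has an inverse on $f(N)$ that is continuous at $\theta_0$, then $\hat\nu_n$ satisfies (1.3).*

**Proof.** We first show that depth measures distance in the unknown norm:
$$\Delta_n:=\sup_{\theta\in\mathbb R^k}\left|D_n(\theta)-\Phi\left(-\sqrt n\,\|\theta-\hat\theta_n\|\right)\right|=o_p(1).\tag{4.4}$$

Give $\mathbb R^k$ the inner product $\langle x,y\rangle=x^TIy$, with norm $\|\cdot\|$, and let $\gamma=N(0,I^{-1})$. Under $\gamma$, the variable $y\mapsto\langle v,y\rangle$ is standard normal for every unit vector $v$. So the halfspace $\{y:\langle v,y\rangle\ge\langle v,x\rangle\}$ has probability $\Phi(-\langle v,x\rangle)$, and the Cauchy–Schwarz inequality gives
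$$\inf_{u\ne0}\gamma\{y:u^Ty\ge u^Tx\}=\Phi(-\|x\|).\tag{4.5}$$
By continuity, rational $u$ suffice here.

Let $\gamma_n$ be the empirical distribution of the i.i.d. vectors $\sqrt m(\hat\theta_{n,j}-\theta_0)$, $j=1,\dots,m$. Given $\varepsilon>0$, partition $\mathbb R^k$ into finitely many cubes of $\|\cdot\|$-diameter at most $\varepsilon$ and one outer cell of $\gamma$-probability at most $\varepsilon$. For each cell $C$, the count $m\gamma_n(C)$ is binomial, with success probability tending to $\gamma(C)$ by (3.2). Hence $\gamma_n(C)\to\gamma(C)$ in probability.

Now let $H$ be any halfspace. The cubes that meet its boundary lie in a slab of width $2\varepsilon$, which has $\gamma$-probability at most $2\varepsilon/\sqrt{2\pi}<\varepsilon$. Every other cube lies inside $H$ or outside $H$. Summing over the cells, we obtain
$$|\gamma_n(H)-\gamma(H)|\le2\varepsilon+\sum_C|\gamma_n(C)-\gamma(C)|.$$
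The right side does not depend on $H$, and $\varepsilon$ is arbitrary. So $\sup_H|\gamma_n(H)-\gamma(H)|=o_p(1)$.

By (4.1), $D_n(\theta)$ is the left side of (4.5) with $\gamma_n$ in place of $\gamma$ and with $x=\sqrt n(\theta-\hat\theta_n)+\sqrt{m/n}\,W_n$. Since $\Phi$ is 1-Lipschitz,
$$\Delta_n\le\sup_H|\gamma_n(H)-\gamma(H)|+\sqrt{m/n}\,\|W_n\|=o_p(1),$$
which is (4.4).

It follows that the deepest point is almost the nearest point. Indeed, put
$$a_n=\sqrt n\,\|f(\hat\nu_n)-\hat\theta_n\|,\qquad b_n=\inf_{\nu\in N}\sqrt n\,\|f(\nu)-\hat\theta_n\|.$$
Rational $\nu$ suffice in the infimum, so (4.3) and (4.4) give $0\le\Phi(-b_n)-\Phi(-a_n)\le2\Delta_n$. Moreover, $b_n\le\|W_n\|=O_p(1)$, and the normal density is bounded away from zero on bounded intervals. Therefore
$$a_n=b_n+o_p(1).\tag{4.6}$$

It remains to replace the surface by its tangent plane. Since $f^{-1}$ is continuous at $\theta_0$ and $F$ has rank $d$, there is a constant $c$ such that
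$$|\nu-\nu_0|\le c\,\|f(\nu)-\theta_0\|\quad\text{whenever }f(\nu)\text{ is close enough to }\theta_0.\tag{4.7}$$
As $\sqrt n\,\|f(\hat\nu_n)-\theta_0\|\le a_n+\|W_n\|=O_p(1)$, we get $h_n:=\sqrt n(\hat\nu_n-\nu_0)=O_p(1)$. Differentiability of $f$ at $\nu_0$ now yields
$$a_n=\|Fh_n-W_n\|+o_p(1),\qquad b_n\le\|FKW_n-W_n\|+o_p(1).$$
For the second relation take $\nu=\nu_0+KW_n/\sqrt n$, which lies in $N$ with probability tending to 1. By the definition of $K$, the vector $FKW_n-W_n$ is orthogonal to the range of $F$. Pythagoras' theorem and (4.6) give
$$\|F(h_n-KW_n)\|^2=\|Fh_n-W_n\|^2-\|FKW_n-W_n\|^2\le a_n^2-b_n^2+o_p(1)=o_p(1).$$
Since $F$ has rank $d$, this is (1.3). $\square$

**Proof of Theorem 3.1.** Substituting (3.1) into (1.3) gives (3.3), and hence the limit law $N(0,(F^TIF)^{-1})$. We saw in Section 3 that $F^T\dot\ell$ is the limit of the score functions of the regular submodels $\mathcal Q_{\psi_j}$. So only the regularity of $\hat\nu_n$ is left to check.

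Take local alternatives $P_{f(\nu_n),G_n}$ in a regular parametric submodel of $\mathcal Q$. By contiguity, (1.3) and $W_n=O_p(1)$ remain valid under them. By regularity of $\hat\theta_n$, we have $\sqrt n(\hat\theta_n-f(\nu_n))\rightsquigarrow N(0,I^{-1})$. In particular, $\sqrt n(f(\nu_n)-\theta_0)$ is bounded, and by (4.7) so is $\sqrt n(\nu_n-\nu_0)$. As $KF$ is the identity, it follows that
$$\sqrt n(\nu_n-\nu_0)=K\sqrt n(f(\nu_n)-\theta_0)+o(1).$$
Subtracting this from (1.3), we find
$$\sqrt n(\hat\nu_n-\nu_n)=K\sqrt n(\hat\theta_n-f(\nu_n))+o_p(1)\rightsquigarrow N\left(0,(F^TIF)^{-1}\right).\qquad\square$$

**Remark 4.1.** KS verify efficiency through the expansion (3.3) and leave regularity implicit. Our proof of (3.3) uses no regularity of $\hat\theta_n$, and the last argument works one submodel at a time. So if $\hat\theta_n$ is assumed regular only along the submodels $\mathcal P_\psi$, then (3.3) still holds and $\hat\nu_n$ is regular along the submodels $\mathcal Q_\psi$.

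**Remark 4.2.** The simplification concerns the proof, not the computation, since maximizing depth is expensive for large $k$. When the model supplies a consistent estimator of $I$, the updating formula in Theorem 4.1 of KS is the more convenient choice in practice.

## 5. Examples

The first example shows that the theorem cannot be obtained by simply weighting with the sample covariance matrix of the block estimates. The second concerns surfaces given by equations.

**Example 5.1. Bivariate normal with common mean.** Let $X_i=(X_{i,1},X_{i,2})^T$ be normal with mean $\theta$ and identity covariance matrix, and let $f(\nu)=(\nu,\nu)^T$. For $n\ge2$ put
$$\hat\theta_n=\bar X_n+(n,0)^T\,\mathbf 1\{|X_{1,1}-X_{2,1}|\le n^{-1/2}\}.$$
The probability of the event in the indicator does not depend on $\theta$ and is of exact order $n^{-1/2}$. Hence $\hat\theta_n$ is efficient. However, with probability tending to 1 the corresponding event occurs in at least one of the $m$ blocks.

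Consequently, the natural estimator $V=\sum_j(\hat\theta_{n,j}-\hat\theta_n)(\hat\theta_{n,j}-\hat\theta_n)^T$ of $I^{-1}$ has $V_{11}\to\infty$ and $V_{22}\to1$ in probability, while $V_{12}^2\le V_{11}V_{22}$. Least squares with weight matrix $V^{-1}$ gives the first component of $\hat\theta_n$ the weight
$$\frac{V_{22}-V_{12}}{V_{11}+V_{22}-2V_{12}}=o_p(1).$$
The resulting estimator has asymptotic variance $1$, whereas (4.3) attains the bound $1/2$.

**Example 5.2. Equality constraints.** Klaassen and Susyanto (2016) study constraint sets $M=\{\theta\in\Theta:S(\theta)=0\}$, where $S:\Theta\to\mathbb R^{k-d}$ is continuously differentiable with Jacobian of full rank. Such a set, a circle for instance, need not have a global parametrization. They use a different updating formula, again with an estimator of $I$.

Our construction applies directly. Let $\tilde\theta_n$ be the first maximizer of $D_n$ in a countable dense subset of $M$, and assume (3.2) with $\theta_0\in M$. The proof of (4.6) is valid with $M$ in place of $f(N)$, so $\tilde\theta_n$ is consistent. By the implicit function theorem, a neighborhood of $\theta_0$ in $M$ has a parametrization $f$ as in Theorem 4.1. This neighborhood contains $\tilde\theta_n$ with probability tending to 1, and the remainder of that proof gives
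$$\sqrt n(\tilde\theta_n-\theta_0)=F(F^TIF)^{-1}F^TI\,W_n+o_p(1).$$
This is the expansion (3.12) of their efficient estimator.
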